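# Near-Optimal Multiuser Spectrum Balancing Without Exhaustive Search

Claude

*Autonomous unpublished manuscript*

***Abstract*—The optimal spectrum balancing algorithm of Cendrillon *et al.* is linear in the number of tones $K$, but on each tone it tries every combination of bitloadings or power levels of the $N$ users. This paper replaces that search for arbitrary crosstalk channels. Any achievable target rates are met to within a factor $1-\epsilon$, with at most $2N$ tones time-shared. For continuous bitloading, the cost is $K2^{O(N)}$ times a polynomial in the word length, which includes $\log K$ and $\log(1/\epsilon)$. The base of the exponential thus no longer depends on the accuracy. For both continuous and discrete bitloading, a sparsification theorem reduces the per-tone problem to subexponentially many 3SAT instances of nearly linear size, when $\epsilon$ is fixed and the word length is polylogarithmic in $N$. Combined with the subexponential 3SAT algorithm reported in 2026, this gives time $K2^{N/(\log N)^{1/8-o(1)}}$. With discrete bitloading, the targets must be achievable with an extra signal-to-noise ratio (SNR) margin of $1+\epsilon$.**

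***Index Terms*—Digital subscriber line (DSL), dual decomposition, dynamic spectrum management, interference channel, sparsification.**

## I. Introduction

The lines of a digital subscriber line (DSL) binder interfere with one another. When this crosstalk is treated as noise, the rates of all users depend on the joint choice of transmit spectra, and finding the best choice is a nonconvex problem.

Cendrillon, Yu, Moonen, Verlinden, and Bostoen [1] showed that dual decomposition splits this problem over the $K$ tones. Their main theorem [1, Th. 3] states that, for small tone spacing, their algorithm finds the optimal operating points on the convex hull of the rate region. Each tone is handled by exhaustive search. With $N$ users, this takes $(b_{\max}+1)^N$ evaluations for discrete bitloading. For continuous bitloading it takes $q^N$ evaluations, where the number $q$ of power levels grows with the desired accuracy.

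This paper asks whether a global guarantee on arbitrary channels needs such a search. It gives two algorithms that meet any achievable target rates to within a factor $1-\epsilon$.

The first applies to continuous bitloading and optimizes over all real power levels. It takes time $K2^{O(N)}\ell^{O(1)}$, where the word length $\ell$ includes $\log K$ and $\log(1/\epsilon)$. The base of the exponential is an absolute constant.

The second applies to both kinds of bitloading. It is a deterministic reduction to 3SAT. A deterministic algorithm that decides 3SAT on $m$ variables in time $2^{O(m\log\log m/\sqrt{\log m})}$ was reported in 2026 [10], [11, Sec. 2.1]. With that algorithm, the reduction takes time

$$K\,2^{N/(\log N)^{1/8-o(1)}}$$

for fixed $\epsilon$ and polylogarithmic $\ell$, which is subexponential in the number of users. The result of [10] is taken as stated in [11] and is used only in Corollary 1. No other result here depends on it.

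The obstacle to such a reduction is that a tone has $N(N-1)$ crosstalk coefficients, whereas [10] saves less than a factor $\sqrt{\log N}$ in the exponent. Even a formula of size $N\log N$ would be too large. The main technical step covers the relevant spectra by subexponentially many boxes, inside each of which the crosstalk matrix can be replaced by a sparse one. The sparsity depends only logarithmically on the number of power levels.

The guarantees have three limits. Up to $2N$ tones are time-shared, and the cost of switching them off vanishes with the tone spacing, which is the regime of [1]. With discrete bitloading, the targets must be achievable with an extra SNR margin of $1+\epsilon$. Finally, the bounds are asymptotic, and no speedup is claimed at present binder sizes.

Earlier work improved the multiplier search of [1], by ellipsoid and subgradient updates among others [2], [3]. Branch-and-bound, concave minimization, and monotonic optimization [3]–[5] accelerate the global search in practice, and convex formulations exist under additional conditions on the channel [6]. Luo and Zhang proved NP-hardness [7], and the duality gap for finite $K$ is estimated in [8] and [9]. We know of no earlier worst-case bound for arbitrary channels that is subexponential in $N$, or that is $2^{O(N)}$ with polylogarithmic dependence on the accuracy for continuous bitloading.

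Several ideas are borrowed. Reducing one dense instance to subexponentially many sparse ones is due to Impagliazzo, Paturi, and Zane [12]. The boxes combine the container method of Kleitman and Winston [13] with weight doubling as in [14]. The sampling step follows cut sparsification [15]. The algebraic treatment of critical points of sums of logarithms is classical [16]. The outer loop uses only standard ellipsoid and Shapley–Folkman arguments [2], [9], [19].

Sections II and III give the model and the problem. Section IV develops the algorithm and states the main theorem, which is proved in the Appendix. Section V compares the guarantees and gives a conditional lower bound, and Section VI concludes.

## II. System Model

We use the synchronous discrete multitone (DMT) model of [1] with $N\ge2$ users. On tone $k$, user $n$ has transmit power spectral density (PSD) $s_k^n$ and noise PSD $\sigma_k^n>0$. The channel from transmitter $m$ to receiver $n$ is $h_k^{n,m}$, and $\Gamma$ is the SNR gap. Put

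$$g_k^n=\frac{|h_k^{n,n}|^2}{\Gamma\sigma_k^n},\qquad a_k^{n,m}=\frac{|h_k^{n,m}|^2}{\sigma_k^n}\quad(m\ne n),\qquad a_k^{n,n}=0 .$$

The crosstalk matrix $\mathbf A_k=[a_k^{n,m}]$ is otherwise arbitrary. With $\mathbf s_k=(s_k^1,\dots,s_k^N)$, the bitloading is

$$b_k^n=\beta(\gamma_k^n),\qquad \gamma_k^n=\frac{g_k^ns_k^n}{1+(\mathbf A_k\mathbf s_k)_n}. \tag{1}$$

For *continuous* bitloading, $\beta(x)=\min\{b_{\max},\log_2(1+x)\}$, where $b_{\max}$ is a positive integer. For *discrete* bitloading, $\beta(x)$ is the integer part of this value. The rate $R_n=\sum_kb_k^n$ is measured in bits per DMT symbol, and $f_s$ denotes the symbol rate.

## III. Spectrum Management

### A. Spectrum Management Problem

The rate vector $\mathbf R$ is required to satisfy

$$\mathbf W\mathbf R\ge\mathbf 1, \tag{2}$$

where $\mathbf W$ is a nonnegative matrix with at most $N$ rows. A diagonal $\mathbf W$ prescribes a target rate for each user, and a single row prescribes a weighted rate sum. Bisection on the scale of one row gives the two maximization problems treated in [1].

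### B. Constraints and Tone Sharing

The constraints are

$$\mathbf s_k\in\mathcal S_k=\prod_n[0,s_k^{n,\max}],\qquad \sum_ks_k^n\le P_n , \tag{3}$$

with $P_n>0$. A *shared allocation* assigns to each tone a finitely supported probability distribution on $\mathcal S_k$. Its rates and powers are the expected values, and it is *feasible* if these powers satisfy (3). Every point in the convex hull of the rate region is attained by a feasible shared allocation.

The *excess* of a shared allocation is its total number of support points minus $K$. If the excess is at most $2N$, then at most $2N$ tones are shared. Switching these tones off gives ordinary spectra that satisfy (3) exactly. Each user then loses at most $2Nb_{\max}f_s$ bit/s, which tends to zero with the tone spacing.

### C. Accuracy

Fix $0<\epsilon\le1/2$. The *reference bitloading* $\check b_k^n$ is $b_k^n$ in the continuous case and $\beta(\gamma_k^n/(1+\epsilon))$ in the discrete case. An algorithm *solves the problem to accuracy $\epsilon$* if it always does one of the following.

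- It returns a feasible shared allocation with excess at most $2N$ and $\mathbf W\mathbf R\ge(1-\epsilon)\mathbf 1$.
- It correctly reports that no feasible shared allocation satisfies (2) under the reference bitloading.

The *word length* $\ell$ is an integer such that $\epsilon$ and all $g_k^n$, $a_k^{n,m}$, $s_k^{n,\max}$, $P_n$, and entries of $\mathbf W$ are ratios of integers at most $2^\ell$. We also require $N,K,2^{b_{\max}}\le2^\ell$. Time is counted in bit operations, and the constants in $O(\cdot)$ are absolute.

### D. Exhaustive Search

For fixed weights $\mathbf w$ and multipliers $\boldsymbol\lambda$, the algorithm of [1] maximizes

$$L_k(\mathbf s)=\mathbf w\cdot\mathbf b_k(\mathbf s)-\boldsymbol\lambda\cdot\mathbf s$$

on each tone by enumeration. The same enumeration remains when the multipliers are updated as in [2]. This is the step to be replaced.

## IV. Near-Optimal Spectrum Balancing

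Section IV-A reduces the problem to an approximate maximization on each tone. Section IV-B proves the sparsification theorem. Section IV-C gives the algorithm, and Section IV-D derives the subexponential bound.

### A. Dual Decomposition

Let $\chi=\epsilon/12$ and $\eta=\chi/(2K)$. A *tone solver* receives $k$ and nonnegative rational vectors $\mathbf w,\boldsymbol\lambda$ whose entries have magnitude $2^{O(\ell)}$ and $(N\ell)^{O(1)}$ bits. It returns $\mathbf s\in\mathcal S_k$ such that

$$L_k(\mathbf s)\ge\left(1-\frac\epsilon2\right)\mathbf w\cdot\check{\mathbf b}_k(\mathbf s')-\boldsymbol\lambda\cdot\mathbf s'-\eta\qquad\forall\,\mathbf s'\in\mathcal S_k. \tag{4}$$

*Theorem 1:* The problem can be solved to accuracy $\epsilon$ with $K(N\ell)^{O(1)}$ calls to a tone solver and $K(N\ell)^{O(1)}$ further operations.

*Proof:* For spectra $\mathbf s_1,\dots,\mathbf s_K$, form the vector

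$$\mathbf v=\Big(\mathbf W\mathbf R-(1-\tfrac\epsilon2)\mathbf 1,\ \big(1-\textstyle\sum_ks_k^n/P_n\big)_n\Big)$$

of dimension $d\le2N$. It is a constant plus one contribution from each tone. Round these contributions down to a common dyadic grid with $O(\ell)$ bits, so that the resulting $\hat{\mathbf v}\le\mathbf v$ satisfies $\|\mathbf v-\hat{\mathbf v}\|_1\le\chi/2$. Its entries are bounded in magnitude by some $H=2^{O(\ell)}$ with $H\ge1$.

Given $\boldsymbol\pi=(\boldsymbol\pi',\boldsymbol\pi'')\in[0,1]^d$, call the solver on every tone with $\mathbf w=\mathbf W^T\boldsymbol\pi'$ and $\lambda_n=\pi''_n/P_n$. Suppose that a feasible shared allocation satisfies (2) under the reference bitloading. Averaging (4) over it and summing over $k$ gives $\boldsymbol\pi\cdot\mathbf v\ge-\chi/2$. Hence

$$\boldsymbol\pi\cdot\hat{\mathbf v}\ge-\chi. \tag{5}$$

If (5) ever fails, report that no such allocation exists.

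Otherwise, each call separates $\boldsymbol\pi$ from

$$Y=\{\mathbf z\in[0,1]^d:\ \mathbf z\cdot\hat{\mathbf v}\le-2\chi\ \text{ for all collected }\hat{\mathbf v}\}.$$

The central-cut ellipsoid method [19, Sec. 3.2] therefore certifies that $\operatorname{vol}Y<(\chi/(dH))^d$ after $(N\ell)^{O(1)}$ steps, using query points with $(N\ell)^{O(1)}$ bits.

Some convex combination of the collected vectors is then at least $-3\chi$ in every coordinate. If not, the minimax theorem would give a probability vector $\mathbf z$ with $\mathbf z\cdot\hat{\mathbf v}<-3\chi$ for all of them. Every point of $[0,1]^d$ within $\chi/(dH)$ of $\mathbf z$ in the maximum norm would lie in $Y$, contradicting the volume bound.

Find this combination by linear programming. It defines a shared allocation with $\mathbf W\mathbf R\ge(1-3\epsilon/4)\mathbf 1$ and powers at most $(1+\epsilon/4)P_n$. Mixing in the zero spectra with probability $\epsilon/4$ makes it feasible, with $\mathbf W\mathbf R\ge(1-\epsilon)\mathbf 1$. These inequalities hold already for the rounded contributions.

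To reduce the excess, process the tones in order. At each step, take the new tone together with the earlier tones that are still shared. Replace their probabilities by a basic nonnegative solution of the equations that preserve the sum of their rounded contributions and normalize each tone. There are $d$ equations besides the normalizations, so the excess of the processed tones stays at most $d$. Each right-hand side is an original partial sum minus dyadic contributions of unshared tones, and so has $(N\ell)^{O(1)}$ bits. Each step thus costs $(N\ell)^{O(1)}$. ■

### B. Crosstalk Sparsification

The tone index is now dropped. In the application, $y_n$ will measure how much receiver $n$ has at stake per unit of interference, so that $\mathbf y^T\mathbf A\mathbf s$ is a weighted total of the crosstalk.

Let each $y_n$ and each $s_n$ range over its own *alphabet*, a set of at most $G$ nonnegative rationals that contains zero, where $G\ge2$. Let $1/\theta$ be an integer between $2$ and $N$. Define

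$$\mu(\mathbf y,\mathbf s)=\sum_{n,m}\min\{1,\ y_na^{n,m}s_m\}.$$

In this subsection, running times omit a factor polynomial in the input length.

*Lemma 1:* In time $\exp(O(\theta N\log(G/\theta)))$, one can list pairs $(\bar{\mathbf y},\bar{\mathbf s})$ from the alphabets, each with $\mu(\bar{\mathbf y},\bar{\mathbf s})=O(N\theta^{-2}\log G)$, such that the following holds. Every pair from the alphabets with $\mu(\mathbf y,\mathbf s)\le N$ satisfies $\mathbf y\le\bar{\mathbf y}$ and $\mathbf s\le\bar{\mathbf s}$ for some listed pair.

*Proof:* Fix such a pair and write it as one vector $\mathbf x=(\mathbf y,\mathbf s)$ with $2N$ coordinates. If $i$ is the coordinate of $y_n$ and $j$ that of $s_m$, put

$$\psi_{ij}(z,z')=\psi_{ji}(z',z)=\min\{1,\ za^{n,m}z'\}.$$

All other $\psi_{ij}$ are zero. Then $\mu(\mathbf x)=\sum_{i<j}\psi_{ij}(x_i,x_j)$. Let $Q=\lceil1+\ln G\rceil$ and $\Delta=6Q/\theta^2$. We first construct $\bar{\mathbf x}$ using knowledge of $\mathbf x$, and then show that few outcomes are possible.

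*Construction.* Each value $z$ in alphabet $i$ has a weight $\omega_i(z)$, initially one. Let $p_i$ be the probability distribution proportional to $\omega_i$. Let $t_i$ be the largest value in the alphabet with $p_i\{z\ge t_i\}\ge\theta/3$, so that $p_i\{z>t_i\}<\theta/3$. Put

$$D_i(z)=\sum_j\psi_{ij}(z,t_j).$$

These quantities are recomputed after every change of weights. Start with $F=\emptyset$ and repeat the following.

- *Step A.* If some $i\notin F$ has $D_i(x_i)\ge\Delta$, add $i$ to $F$ and divide every $\omega_j(z)$ by $1+\psi_{ij}(x_i,z)$.
- *Step B.* Otherwise, let $X=\{i:x_i>t_i\}$. If $|X|\le2\theta N$, stop. If not, double $\omega_j(z)$ for all $j$ and all $z>t_j$.

*Number of steps.* The potential $\Phi=\sum_j\ln p_j(x_j)$ starts at no less than $-2N\ln G$ and is never positive.

Since $1/(1+\psi)\le1-\psi/2$ on $[0,1]$, Step A multiplies the total weight of alphabet $j$ by at most $1-\theta\psi_{ij}(x_i,t_j)/6$. It therefore increases $\Phi$ by at least

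$$\frac{\theta\Delta}{6}-\sum_j\psi_{ij}(x_i,x_j).$$

Each $i$ enters $F$ at most once, so the subtracted terms total at most $2\mu(\mathbf x)\le2N$.

A doubling multiplies each total weight by at most $1+\theta/3$, and it doubles more than $2\theta N$ of the weights $\omega_j(x_j)$. It increases $\Phi$ by at least $2\theta N(\ln2-1/3)\ge2\theta N/3$. After $r$ doublings, we thus have

$$|F|\,\frac Q\theta+r\,\frac{2\theta N}{3}\le2NQ .$$

The process therefore stops, with $|F|\le2\theta N$ and $r\le3Q/\theta$.

*The box.* At termination let $E=F\cup X$. For $i\in E$, put $\bar x_i=x_i$. For $i\notin E$, let $\bar x_i$ be the largest value $z\le t_i$ with $D_i(z)<\Delta$. The value $x_i$ itself qualifies, so $\bar{\mathbf x}\ge\mathbf x$.

Pairs inside $E$ contribute at most $N$ to $\mu(\bar{\mathbf x})$. Every other pair $\{i,j\}$ has a member $j\notin E$, for which $\bar x_j\le t_j$. Each $i\notin F$ has $D_i(\bar x_i)<\Delta$, either by definition or because Step A no longer applies. The pairs with $j\notin E$ and $i\notin F$ thus contribute at most $2N\Delta$.

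For the pairs with $i\in F$, put $h_j=\sum_{i\in F}\psi_{ij}(x_i,t_j)$. Since $1+\psi\ge2^\psi$ on $[0,1]$, every $z\ge t_j$ has $\omega_j(z)\le2^{r-h_j}$. The weight $\omega_j(0)$ stays equal to one, so

$$\theta/3\le p_j\{z\ge t_j\}\le G\,2^{r-h_j}.$$

It follows that $h_j\le3Q/\theta+\log_2(3G/\theta)\le\Delta$. Altogether, $\mu(\bar{\mathbf x})\le N+4N\Delta\le5N\Delta$.

*Enumeration.* Between two doublings, the divisions in Step A commute, and their factors do not depend on the $t_j$. Hence $\bar{\mathbf x}$ is determined by the following record:

- the number $r$, the set $E$, and the values $x_i$ for $i\in E$;
- for each $i\in E$, the number of doublings before it entered $F$, or a mark that it never did.

Since $|E|\le4\theta N$ and $\theta N\ge1$, the number of records is at most

$$\Big(\frac{3Q}\theta+1\Big)\Big(\frac{eG}{2\theta}\Big(\frac{3Q}\theta+2\Big)\Big)^{4\theta N}=\exp(O(\theta N\log(G/\theta))).$$

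Replay every record, and keep the results with $\mu(\bar{\mathbf x})\le5N\Delta$. ■

*Theorem 2:* Let $0<\zeta\le1$ be rational. In time $\exp(O(\theta N\log(G/\theta)))$, one can deterministically list triples $(\bar{\mathbf y},\bar{\mathbf s},\tilde{\mathbf A})$ with the following properties.

1. Every pair from the alphabets with $\mathbf y^T\mathbf A\mathbf s\le N$ satisfies $\mathbf y\le\bar{\mathbf y}$ and $\mathbf s\le\bar{\mathbf s}$ for some triple.
2. Each $\tilde{\mathbf A}$ is nonnegative and has $O(N\theta^{-3}\zeta^{-2}\log G)$ nonzero entries.
3. For each triple and all real $\mathbf 0\le\mathbf y\le\bar{\mathbf y}$ and $\mathbf 0\le\mathbf s\le\bar{\mathbf s}$,

$$|\mathbf y^T(\tilde{\mathbf A}-\mathbf A)\mathbf s|\le\zeta\,(\mathbf y^T\mathbf A\mathbf s+N). \tag{6}$$

*Proof:* Take the pairs of Lemma 1. Property 1 holds because $\mu(\mathbf y,\mathbf s)\le\mathbf y^T\mathbf A\mathbf s$.

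Fix one listed pair. Put $M_{nm}=\bar y_na^{n,m}\bar s_m$, $\bar\mu=\mu(\bar{\mathbf y},\bar{\mathbf s})$, and $\xi=\theta\zeta^2/24$. Call an entry *small* if $M_{nm}<\xi$. Form $\tilde{\mathbf M}$ by replacing each small entry independently by $\xi$ with probability $M_{nm}/\xi$, and by zero otherwise. The other entries are kept.

Split both the rows and the columns into $1/\theta$ groups of size at most $2\theta N$. Within one of the $\theta^{-2}$ resulting blocks, fix a set of rows and a set of columns. Let $Z$ be the sum of the replaced entries in this rectangle. Its variance is at most $\xi\,\mathbb EZ$, so Bernstein's inequality gives

$$\Pr\{|Z-\mathbb EZ|>\zeta(\mathbb EZ+\theta^2N)\}\le2\exp\Big(-\frac{\zeta^2\theta^2N}{3\xi}\Big)=2e^{-8\theta N}.$$

A block has at most $2^{4\theta N}$ rectangles, so these bounds sum to less than $1/2$. They come from exponential moments that factor over the entries. The method of conditional expectations [20] therefore finds, in time $2^{O(\theta N)}$ per block, an outcome in which none of these deviations occurs.

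Summing over the blocks gives

$$|\mathbf z^T(\tilde{\mathbf M}-\mathbf M)\mathbf z'|\le\zeta(\mathbf z^T\mathbf M\mathbf z'+N)$$

for all $\mathbf z,\mathbf z'\in\{0,1\}^N$. This is a pair of multilinear inequalities, so it extends to $[0,1]^N$. Put $\tilde a^{n,m}=\tilde M_{nm}/(\bar y_n\bar s_m)$ where $M_{nm}>0$, and zero elsewhere. This gives (6).

At most $\bar\mu/\xi$ entries were kept. Applying the deviation bound to whole blocks shows that the replaced entries sum to at most $2\bar\mu+N$. Hence $\tilde{\mathbf A}$ has at most $(3\bar\mu+N)/\xi$ nonzero entries, which gives property 2. ■

### C. Algorithm

Algorithm 1 combines the loop of Theorem 1 with one of two tone solvers. Both are specified fully in the Appendix.

---

**Algorithm 1** Near-optimal spectrum balancing

**Main Function**

1. Read $\mathbf w,\boldsymbol\lambda$ from the center of the current ellipsoid.
2. Call solve_critical or solve_sparse on each tone.
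3. If (5) fails, report that (2) cannot be met. Otherwise cut the ellipsoid, and repeat until its volume is small enough.
4. Mix the collected spectra and reduce the excess to at most $2N$.

**Function** solve_critical (continuous bitloading)

1. On each face of the polytope of useful PSDs, approximate a point in every connected component of the critical set of $L_k$.
2. Return the best point found.

**Function** solve_sparse (either bitloading)

1. Enumerate guesses for the weighted rate sum and the power cost.
2. For each guess and each triple of Theorem 2, solve a 3SAT instance that asks for PSDs meeting the guess on the channel $\tilde{\mathbf A}$.
3. Evaluate the PSDs found, and the zero PSD, on the true channel. Return the best.

---

Let $T(m)$ be a nondecreasing bound on the time that some deterministic algorithm needs to decide 3SAT with at most $m$ variables and $m$ clauses. Put $\kappa=\log_2(2\ell/\epsilon)$.

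*Theorem 3:* For every channel, Algorithm 1 deterministically solves the problem to accuracy $\epsilon$, in the sense of Section III-C, within the following times.

(a) With continuous bitloading and solve_critical, the time is

$$K\,2^{O(N)}\,\ell^{O(1)}. \tag{7}$$

(b) With either bitloading, solve_sparse, and any integer $1/\theta$ between $2$ and $N$, the time is

$$K\,(N\ell)^{O(1)}\ 2^{O(\theta N(\kappa+\log(1/\theta)))}\ T\big(N\theta^{-3}\epsilon^{-4}\kappa^{O(1)}\big). \tag{8}$$

*Proof:* See the Appendix. ■

### D. Complexity

In (7), accuracy enters only through $\ell$. Doubling the number of accurate digits multiplies the bound by a constant. In an exhaustive search, by contrast, one extra bit of PSD resolution multiplies the cost by about $2^N$.

In (8), $\theta$ trades the number of formulas against their size. The result of [10], as stated in [11, Sec. 2.1], is that one may take

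$$T(m)=2^{O(m\log\log m/\sqrt{\log m})}. \tag{9}$$

*Corollary 1:* Suppose that $1/\epsilon$ and $\log\ell$ are at most $(\log N)^{o(1)}$, as holds when $\epsilon$ is fixed and $\ell$ is polylogarithmic in $N$. Given (9), the problem can be solved to accuracy $\epsilon$, for either bitloading and arbitrary crosstalk, in deterministic time

$$K\,2^{N/(\log N)^{1/8-o(1)}}.$$

*Proof:* Take $1/\theta=\lceil(\log N)^{1/8}\rceil$. Since $\kappa=(\log N)^{o(1)}$, the explicit exponent in (8) is $N(\log N)^{-1/8+o(1)}$. The formulas have size $N(\log N)^{3/8+o(1)}$, so the exponent in (9) is also $N(\log N)^{-1/8+o(1)}$. The factor $(N\ell)^{O(1)}$ is absorbed. ■

## V. Performance

Table I compares the worst-case guarantees. No simulations are reported.

**TABLE I. Per-Tone Cost on Arbitrary Channels, up to Polynomial Factors**

| Method | Bitloading | Cost | Accuracy and conditions |
|---|---|---|---|
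| Exhaustive search [1] | Discrete | $(b_{\max}+1)^N$ | Exact |
| Exhaustive search [1] | Continuous | $q^N$ | Exact on a grid of $q$ levels |
| Theorem 3(a) | Continuous | $2^{O(N)}$ | Any $\epsilon$, at cost polynomial in $\log(1/\epsilon)$ |
| Corollary 1 | Both | $2^{N/(\log N)^{1/8-o(1)}}$ | Fixed $\epsilon$, polylogarithmic $\ell$, uses (9), margin $1+\epsilon$ if discrete |

A much smaller exponent is unlikely. The Almost-Exponential Time Hypothesis (Almost-ETH) [11] asserts that, for every $c>0$, 3SAT on $m$ variables cannot be decided in time $O(2^{m^{1-c}})$. It is consistent with (9). The next result applies a standard independent-set reduction, of the kind used in [7].

*Theorem 4:* Under Almost-ETH, there is an $\epsilon_0>0$ such that, for every $c>0$, no deterministic algorithm solves the problem to accuracy $\epsilon_0$ in time $O(2^{N^{1-c}})$. This holds for either bitloading, even with $K=1$ and $\ell=O(\log N)$.

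*Proof:* Dinur's theorem [21] has the following consequence under Almost-ETH [11, Sec. 2.2]. For some $\epsilon_1>0$ and every $c>0$, time $O(2^{m^{1-c}})$ does not suffice to distinguish satisfiable 3SAT formulas with $m$ clauses from those in which at most $(1-\epsilon_1)m$ clauses can be satisfied together.

Create one user for each occurrence of a literal, so that $N\le3m$. Two users *conflict* if they lie in the same clause or represent opposite literals. Set the crosstalk coefficients to $4N$ between conflicting users and to zero otherwise. Take $g^n=2$ and $s^{n,\max}=P_n=b_{\max}=1$, and require $\sum_nR_n\ge m$.

If the formula is satisfiable, then $m$ users without conflicts can transmit with $\gamma^n=2$. This meets the requirement under the reference bitloading.

In the other case, note that the values of $\gamma$ for two conflicting users have product at most $1/(2N)^2$. The users with $\gamma^n>1/(2N)$ are therefore free of conflicts, and there are at most $(1-\epsilon_1)m$ of them. Every other user carries at most $1/N$ bits. The rate sum is at most $(1-\epsilon_1)m+1$, with or without sharing. For large $m$, any accuracy $\epsilon_0\le\epsilon_1/2$ distinguishes the two cases. ■

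## VI. Conclusion

Near-optimal spectrum balancing on arbitrary channels does not require the per-tone enumeration of [1]. For continuous bitloading, high accuracy is obtained at a single-exponential cost whose base is an absolute constant. For either bitloading, at fixed accuracy and polylogarithmic word length, sparsification and the 3SAT bound (9) give a cost subexponential in $N$. Under Almost-ETH, both exponents are optimal up to a factor $N^{o(1)}$. Whether subexponential time is possible for exact discrete bitloading, or for polynomial word length, is left open.

## Appendix: Proof of Theorem 3

By Theorem 1, it suffices to construct the two tone solvers. The tone index is dropped, and users are indexed by subscripts.

### A. The Function solve_critical

We use the following result [17]; see also [18]. Consider a polynomial of degree at most four in $d$ variables, with integer coefficients of at most $\tau$ bits, whose real zeros have norm at most $2^\tau$. In $2^{O(d)}(\tau+p)^{O(1)}$ bit operations, one can compute a list of rational points such that every connected component of the zero set is within distance $2^{-p}$ of some listed point.

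*Lemma 2:* For continuous bitloading, a point $\mathbf s\in\mathcal S$ with $L(\mathbf s)\ge\max_{\mathcal S}L-\eta$ can be found in time $2^{O(N)}\ell^{O(1)}$.

*Proof:* Replace each $w_n/\ln2$ by a nonnegative rational $\rho_n$ with $O(\ell)$ bits, so that the resulting objective $f$ differs from $L$ by at most $\eta/4$ on $\mathcal S$.

Among the maximizers of $f$, choose $\mathbf s^\circ$ with the least total power. Then $\gamma_n\le2^{b_{\max}}-1$ for every $n$. Otherwise, a small decrease of $s_n$ would preserve $b_n$, lower no other bitloading, and add no cost. These $N$ inequalities are linear in $\mathbf s$ after clearing denominators. Together with the bounds defining $\mathcal S$, they give a polytope

$$\mathcal P=\{\mathbf s:\ \mathbf c_j\cdot\mathbf s\le d_j,\ j=1,\dots,3N\}.$$

Put $l_n=1+(\mathbf A\mathbf s)_n+g_ns_n$, $l_{N+n}=1+(\mathbf A\mathbf s)_n$, and $\rho_{N+n}=-\rho_n$. On $\mathcal P$, all $l_i$ are at least one and

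$$f(\mathbf s)=\sum_{i=1}^{2N}\rho_i\ln l_i(\mathbf s)-\boldsymbol\lambda\cdot\mathbf s .$$

For $I\subseteq\{1,\dots,3N\}$, let $\Pi_I$ be the orthogonal projection onto the subspace orthogonal to all $\mathbf c_j$ with $j\in I$. It is a rational matrix with $(N\ell)^{O(1)}$ bits. Let $Z_I$ be the set of $(\mathbf s,\mathbf z,\mathbf v)\in\mathbb R^{6N}$ satisfying

$$\begin{aligned}
&z_i\,l_i(\mathbf s)=1\quad\forall i,\qquad d_j-\mathbf c_j\cdot\mathbf s=v_j^2\quad\forall j,\\
&v_j=0\quad\forall j\in I,\qquad \Pi_I\Big(\sum_i\rho_iz_i\nabla l_i-\boldsymbol\lambda\Big)=\mathbf 0 .
\end{aligned} \tag{10}$$

If $I$ is the set of constraints active at $\mathbf s^\circ$, first-order optimality shows that $\mathbf s^\circ$ extends to a point of $Z_I$.

The function $f$ is constant on each connected component of $Z_I$. Indeed, any two points of a component are joined within it by a continuous semialgebraic path, which is differentiable at all but finitely many points [18]. Along this path, $\mathbf s$ stays in $\mathcal P$ and its derivative lies in the range of $\Pi_I$. By the last equation of (10), the derivative of $f$ along the path is zero.

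The equations (10) have degree at most two. Summing their squares and clearing denominators gives one polynomial of degree at most four, with integer coefficients of $(N\ell)^{O(1)}$ bits. Its zero set $Z_I$ lies in a ball of radius $2^{O(\ell)}$.

Apply the cited result for each of the $2^{3N}$ sets $I$, and project the $\mathbf s$-part of every listed point onto the box $\mathcal S$. One of the resulting points is within $2^{-p}$ of a maximizer of $f$. Since $f$ is Lipschitz on $\mathcal S$ with constant $2^{O(\ell)}$, a choice $p=O(\ell)$ makes its value at least $\max f-\eta/4$. Evaluate $f$ at all the points to within $\eta/8$, and return the best. The total loss in $L$ is at most $\eta$. ■

### B. The Function solve_sparse

Set to zero all entries of $\mathbf w$ and $\boldsymbol\lambda$ below $2^{-c_0\ell}$. In (4), consider only vectors $\mathbf s'$ whose nonzero entries are at least $2^{-c_0\ell}$. For a large enough constant $c_0$, these changes cost at most $\eta/2$ in total. Here we use that $\beta(x)\le2x$ and that silencing one user harms no other.

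Let $\delta=2^{-p}$ lie in $(\epsilon/80,\epsilon/40]$, and put $\zeta=\delta^2/4$. A *short number* is zero or $i2^e$, where $i$ and $e$ are integers with $2^p\le i<2^{p+1}$ and $|e|\le c_1\ell$. The constant $c_1$ is chosen large compared with $c_0$, so that the PSDs, interference levels, and sums rounded below are in range. A short number has an $O(\kappa)$-bit description, and rounding to one changes a value by a factor of at most $1+\delta$.

A *proposal* is a pair of vectors $(\mathbf s,\mathbf J)$ of short numbers with $\mathbf s\in\mathcal S$ and all $J_n\ge1$. The number $J_n$ is a claimed bound on the noise plus interference of user $n$. Fix a floating-point routine $u_n=u_n(s_n,J_n)$ with

$$(1-\delta)\,w_n\,\beta\Big(\frac{g_ns_n}{(1+6\delta)J_n}\Big)\le u_n\le w_n\,\beta\Big(\frac{g_ns_n}{(1+5\delta)J_n}\Big). \tag{11}$$

It evaluates the right-hand side with $p+O(1)$ mantissa bits, rounding downward throughout. Once its constants are rounded, it takes time $\kappa^{O(1)}$.

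The solver enumerates all short numbers $U>0$ and $\Lambda\ge0$. For each choice it puts

$$y_n=\frac{Nu_n}{2UJ_n}. \tag{12}$$

Over all proposals, each $s_n$ and each $y_n$ takes at most $G=2^{O(\kappa)}$ values, including zero. The solver applies Theorem 2 to these alphabets. For each triple, it builds a Boolean circuit whose input is a proposal. The circuit checks $\mathbf s\le\bar{\mathbf s}$ and $\mathbf y\le\bar{\mathbf y}$ exactly, and it tests

$$\begin{aligned}
&1+(\tilde{\mathbf A}\mathbf s)_n\le(1+\delta)J_n\quad\text{whenever }s_n>0,\\
&\sum_nu_n\ge(1-\delta)U,\qquad \boldsymbol\lambda\cdot\mathbf s\le(1+\delta)\Lambda .
\end{aligned} \tag{13}$$

Each left-hand side is evaluated to within a factor $1+\delta$, with the error in favor of acceptance. The solver finds one accepted proposal for every satisfiable circuit. Its *candidates* are the PSDs of these proposals and the zero PSD.

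*Lemma 3:* Each circuit can be expressed as a 3SAT formula with $N\theta^{-3}\epsilon^{-4}\kappa^{O(1)}$ variables and clauses.

*Proof:* Validating the input, computing $u_n$, and checking the box take $\kappa^{O(1)}$ gates per user. In particular, $\bar y_n$ is itself a value of (12), so $y_n\le\bar y_n$ compares two products of $O(\kappa)$-bit floating-point numbers.

A nonzero entry of $\tilde{\mathbf A}$ equals $a^{n,m}$ or $\xi/(\bar y_n\bar s_m)$. Every nonzero term in (13) therefore lies between $2^{-O(\ell)}$ and $2^{O(\ell)}$, and its exponent needs $O(\kappa)$ bits.

To add $d$ nonnegative terms, use a balanced binary tree with directed rounding and $p+j+O(1)$ mantissa bits at height $j$. The relative errors along any path form a geometric series, so the result is within a factor $1+\delta$. The number of gates is

$$\sum_jO(d2^{-j})\,(\kappa+j)^{O(1)}=d\,\kappa^{O(1)}.$$

By Theorem 2, the sums in (13) have $O(N\theta^{-3}\epsilon^{-4}\kappa)$ terms in all. Introducing one variable and a constant number of clauses per gate gives the formula. ■

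*Lemma 4:* Let $\mathbf s'\in\mathcal S$ have no nonzero entry below $2^{-c_0\ell}$, and put $V=\mathbf w\cdot\check{\mathbf b}(\mathbf s')$. Some candidate $\mathbf s$ satisfies

$$L(\mathbf s)\ge(1-\epsilon/2)V-\boldsymbol\lambda\cdot\mathbf s'.$$

*Proof:* If $V\le\boldsymbol\lambda\cdot\mathbf s'$, the zero PSD suffices. Assume that $V>\boldsymbol\lambda\cdot\mathbf s'$.

Round $\mathbf s'$ down to a vector $\mathbf s^*$ of short numbers, and round $1+(\mathbf A\mathbf s^*)_n$ up to a short number $J_n^*$. Write $u_n^*=u_n(s_n^*,J_n^*)$. Since $(1+6\delta)(1+\delta)^2\le1+9\delta$, (11) gives

$$\sum_nu_n^*\ge(1-\delta)\sum_nw_n\,\beta\Big(\frac{\gamma_n(\mathbf s')}{1+9\delta}\Big)\ge(1-10\delta)V .$$

The second inequality uses the concavity of $\beta$ in the continuous case, and $9\delta\le\epsilon$ in the discrete case.

Consider the guesses with

$$U\le\sum_nu_n^*\le(1+\delta)U,\qquad \Lambda\le\boldsymbol\lambda\cdot\mathbf s^*\le(1+\delta)\Lambda .$$

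Then $U\ge(1-11\delta)V$. The vector $\mathbf y^*$ given by (12) satisfies

$$\mathbf y^{*T}\mathbf A\mathbf s^*\le\sum_ny_n^*J_n^*=\frac N{2U}\sum_nu_n^*\le N .$$

Hence the box of some triple contains $(\mathbf y^*,\mathbf s^*)$. We show that the circuit of this triple is satisfiable, and that every proposal it accepts has the required value.

*Satisfiability.* Let

$$B=\{n:\ (\tilde{\mathbf A}\mathbf s^*)_n>(\mathbf A\mathbf s^*)_n+\delta J_n^*\}.$$

Apply (6) to $\mathbf s^*$ and to $\mathbf y^*$ with its entries outside $B$ set to zero. This gives $\delta\sum_{n\in B}y_n^*J_n^*\le2\zeta N$, that is,

$$\sum_{n\in B}u_n^*\le4\zeta U/\delta=\delta U .$$

Silence the users in $B$ and keep $\mathbf J^*$. The resulting proposal lies in the box and satisfies (13), so it is accepted.

*Value of an accepted proposal.* Let $(\mathbf s,\mathbf J)$ be accepted. Allowing for the evaluation errors, we have

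$$1+(\tilde{\mathbf A}\mathbf s)_n\le(1+\delta)^2J_n\ \ (s_n>0),\qquad \sum_nu_n\ge(1-2\delta)U,\qquad \boldsymbol\lambda\cdot\mathbf s\le(1+3\delta)\Lambda .$$

Let $B'$ consist of the users with $s_n>0$ and $1+(\mathbf A\mathbf s)_n>(1+5\delta)J_n$. For $n\in B'$,

$$(1-\zeta)(\mathbf A\mathbf s)_n-(\tilde{\mathbf A}\mathbf s)_n\ge\big[(1-\zeta)(1+5\delta)-(1+\delta)^2\big]J_n\ge\delta J_n .$$

Apply (6) with $\mathbf y$ restricted to $B'$. This gives $\delta\sum_{n\in B'}y_nJ_n\le\zeta N$, and hence $\sum_{n\in B'}u_n\le\delta U/2$.

By (11), every user outside $B'$ has $w_nb_n(\mathbf s)\ge u_n$ on the true channel. Thus

$$\mathbf w\cdot\mathbf b(\mathbf s)\ge(1-3\delta)U\ge(1-14\delta)V .$$

Also, $\boldsymbol\lambda\cdot\mathbf s\le(1+3\delta)\boldsymbol\lambda\cdot\mathbf s'\le\boldsymbol\lambda\cdot\mathbf s'+3\delta V$. Since $17\delta\le\epsilon/2$, the claim follows. ■

### C. Completion of the Proof

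The point of Lemma 2 satisfies (4), so Theorem 1 gives part (a).

For part (b), solve_sparse evaluates $L$ at every candidate to within $\eta/4$ and returns the best. By Lemma 4 and the initial truncations, the result satisfies (4). There are $2^{O(\kappa)}$ guesses and $\theta N\ge1$. By Theorem 2, all the circuits are therefore built in time $(N\ell)^{O(1)}2^{O(\theta N(\kappa+\log(1/\theta)))}$. An accepted proposal is found by fixing its $O(N\kappa)$ bits one at a time, with one 3SAT decision per bit. Lemma 3 and Theorem 1 now give (8). ■

## References

[1] R. Cendrillon, W. Yu, M. Moonen, J. Verlinden, and T. Bostoen, "Optimal multiuser spectrum balancing for digital subscriber lines," *IEEE Trans. Commun.*, vol. 54, no. 5, pp. 922–933, 2006.

[2] W. Yu and R. Lui, "Dual methods for nonconvex spectrum optimization of multicarrier systems," *IEEE Trans. Commun.*, vol. 54, no. 7, 2006.

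[3] P. Tsiaflakis, J. Vangorp, M. Moonen, and J. Verlinden, "A low complexity optimal spectrum balancing algorithm for digital subscriber lines," *Signal Process.*, vol. 87, no. 7, 2007.

[4] Y. Xu, T. Le-Ngoc, and S. Panigrahi, "Global concave minimization for optimal spectrum balancing in multi-user DSL networks," *IEEE Trans. Signal Process.*, vol. 56, no. 7, 2008.

[5] L. P. Qian, Y. J. Zhang, and J. Huang, "MAPEL: Achieving global optimality for a non-convex wireless power control problem," *IEEE Trans. Wireless Commun.*, vol. 8, no. 3, 2009.

[6] H. Kuroda and R. L. G. Cavalcante, "Sum-rate maximization via convex optimization using subgradient projections onto nonlinear spectral radius constraint sets," arXiv:2602.21592, 2026.

[7] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, no. 1, pp. 57–73, 2008.

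[8] Z.-Q. Luo and S. Zhang, "Duality gap estimation and polynomial time approximation for optimal spectrum management," *IEEE Trans. Signal Process.*, vol. 57, no. 7, 2009.

[9] Y. Bi and A. Tang, "Duality gap estimation via a refined Shapley–Folkman lemma," *SIAM J. Optim.*, vol. 30, no. 2, pp. 1094–1118, 2020.

[10] OpenAI, deterministic subexponential-time algorithm for 3SAT, 2026. Cited through [11, Sec. 2.1], where it is reference [Ope26].

[11] P. Manurangsi, "Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph," arXiv:1611.05991, version of Oct. 2026.

[12] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, no. 4, 2001.

[13] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, 1982.

[14] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Mach. Learn.*, vol. 2, 1988.

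[15] A. A. Benczúr and D. R. Karger, "Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time," in *Proc. ACM Symp. Theory Comput.*, 1996.

[16] A. Varchenko, "Critical points of the product of powers of linear functions and families of bases of singular vectors," *Compositio Math.*, vol. 97, 1995.

[17] J. Renegar, "On the computational complexity of approximating solutions for real algebraic formulae," *SIAM J. Comput.*, vol. 21, no. 6, 1992.

[18] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[19] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[20] P. Raghavan, "Probabilistic construction of deterministic algorithms: Approximating packing integer programs," *J. Comput. Syst. Sci.*, vol. 37, no. 2, 1988.

[21] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, no. 3, 2007.
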